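\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\ex}{ex}

\title{Rotas Balanced up to Four Chores Exist\\ for Arbitrary Utility Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study hypergraphs of chores, in which the vertices are agents and each edge is a chore that must be done by one of its endpoints. Hsu and King (ECAI, 2025) showed that even graphs of chores have EF1 orientations only under restrictive conditions. We show that taking turns gives a guarantee that holds in every instance. Fix any number $k$ of days, and prescribe on how many of them each endpoint does each chore. There is a rota that meets these quotas exactly and in which every agent, after adding or dropping at most four chores on any given day, likes that day at least as much as each of her other days. The utility functions are arbitrary, and for monotone chores it suffices to drop chores. The constant does not depend on $k$, on the number of agents, or on the size of the edges. Thus a classical consequence of K\H{o}nig's edge-colouring theorem survives without additivity, with four chores in place of one. We also show that every fractional orientation is implemented by a lottery with the same property for two chores. The proofs are topological and do not give polynomial-time algorithms.
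\end{abstract}

\section{Introduction}

Suppose that some chores must be handed out, and that each of them can be done only by certain people. A corridor is cleaned by a tenant of that floor, and a delivery is made by a driver who works nearby. Such a situation is described by a hypergraph whose vertices are the agents and whose edges are the chores. An \emph{orientation} gives each edge to one of its endpoints. This model was introduced for goods on graphs by Christodoulou et al.~\cite{CFKS} and extended to chores by Zhou et al.~\cite{ZWLL}.

For monotone goods there is always an orientation that is envy-free up to one item (EF1)~\cite{DEGK}. Hsu and King~\cite{HK} found chores to be very different. Working with general monotone utility functions, they gave polynomial-time algorithms that decide whether a graph of chores has an EF1 or an EFX$_0$ orientation. The algorithms rest on the fact that such an orientation can give each agent at most one chore that she dislikes. Forgiving more chores does not restore existence. In the complete graph on $2c+3$ vertices, some agent receives $c+1$ edges, and the other endpoint of any of them holds nothing that she dislikes.

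What can be promised in every instance? People who share recurring chores usually draw up a \emph{rota}. If a chore has $r$ endpoints, each of them does it on one day out of $r$. This settles exactly how each chore is shared between the agents. It does not settle which chores fall on the same day, and an agent may have a very bad Monday and an easy Tuesday. We would like each agent to find all her days about equally good.

For additive chores this can be achieved up to one chore, by sorting and applying K\H{o}nig's edge-colouring theorem (Section~\ref{sec:additive}). But chores are often not additive. Two deliveries to the same street cost little more than one, and two long jobs may not fit in the same afternoon. In the generality of~\cite{HK} there is nothing to sort by. Moreover, an agent cannot move a chore to another day without changing the days of another agent.

\subsection{Our Contribution}

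Call a collection of orientations \emph{$c$-balanced} if every agent, after adding or dropping at most $c$ chores in any one of her bundles, likes it at least as much as each of her bundles in the collection. For monotone chores, this is envy-freeness up to $c$ chores between her own bundles. We prove the following.
\begin{enumerate}
\item For every hypergraph, arbitrary utility functions, every number $k$ of days and all quotas, there is a $4$-balanced $k$-day rota that meets the quotas exactly (Theorem~\ref{thm:rota}). This is our main result.
\item For arbitrary utility functions, every fractional orientation is the mean of a $2$-balanced lottery over orientations (Theorem~\ref{thm:lottery}).
\item If every edge has $r$ endpoints and the utility functions are monotone, there is a lottery that gives each chore to each endpoint with probability exactly $1/r$, and in which every agent always obtains her divide-and-choose share for $r$ bundles, up to four chores (Corollary~\ref{cor:share}).
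\item Any number of agents with a common arbitrary utility function can divide any number of categories of items evenly, so that envy disappears after removing at most two items from each of the two bundles compared (Corollary~\ref{cor:categories}).
\end{enumerate}

The main point is that the constant in the first result is absolute. The usual way to build a rota for $n$ agents who share all chores is to form $n$ bundles and pass them around. That method can leave an imbalance of $\Omega(\sqrt n)$ chores, even for additive utility functions (Section~\ref{sec:additive}). We avoid this loss by letting each chore visit its endpoints in its own order. We also do not need $k$ to be a prime power, as topological arguments in fair division often do.

Balance compares an agent's bundles with one another. It does not bound her envy of other agents on a given day, which the complete graph above shows to be impossible. Our results are existence results, and we do not know whether the constants $4$ and $2$ are optimal.

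\subsection{Related Work}

For additive utility functions, balanced lotteries go back to the rounding of Shmoys and Tardos~\cite{ST} and the utility guarantee of Budish et al.~\cite{BCKM}. They underlie results that combine ex-ante and ex-post fairness~\cite{AFSV}. Repeated allocation, with fairness measured between agents, is studied in~\cite{ILNN,CES}. Schedules in which every agent receives every item once are studied in~\cite{KRS}.

For a single orientation, Sun, Wang and Li~\cite{SWL} obtain proportionality up to one item for additive utility functions, where each item is shared equally by its endpoints. Feige~\cite{Feige} proves a guarantee of this kind for monotone subadditive goods when each good is claimed by at most $r$ agents and $r$ is a power of two.

The closest non-additive results concern discrepancy. For $n$ set functions with marginals in $[-1,1]$ and a prime power $k$, Dupr\'e la Tour and Fujii~\cite{DF} partition the items into $k$ bundles whose values differ by $O(\sqrt{n\log(nk)})$ for each function. Hollender et al.~\cite{HMMS} independently prove a similar bound for prime $k$. With $k=n$, passing these bundles around gives a rota whose imbalance grows with $n$. Cookson et al.~\cite{CRDS} prove the case of Corollary~\ref{cor:categories} with a single category, with the better constant one. Categories with additive utility functions are treated in~\cite{BB}.

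Our proofs use several known ideas. Comparing degrees of freedom with the number of constraints that can still be violated is the method of Beck and Fiala~\cite{BF}. Applying a Borsuk--Ulam theorem to step functions with few jumps comes from necklace splitting~\cite{Alon}. The proof of Lemma~\ref{lem:tours} follows the pattern of lexicographic shellability~\cite{Bjorner} and of Brown's collapsing schemes~\cite{Brown}, and it filters by length as in magnitude homology~\cite{HW}.

\subsection{Organization}

Section~\ref{sec:prelim} contains definitions and the topological facts that we use. Lotteries are treated in Section~\ref{sec:lottery} and rotas in Section~\ref{sec:rota}; these two sections are independent. Section~\ref{sec:consequences} derives the two corollaries. Section~\ref{sec:additive} compares our results with the additive case, and Section~\ref{sec:conclusion} lists open problems.

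\section{Preliminaries}\label{sec:prelim}

\subsection{The Balanced Rota Problem}

An instance is a pair $(G,u)$. Here $G$ is a finite hypergraph with vertex set $[n]=\{1,\dots,n\}$ and nonempty edges. Parallel edges and edges with a single endpoint are allowed. We write $E_i$ for the set of edges incident to $i$. Agent $i$ has a utility function $u_i\colon\mathcal P(E_i)\to\R$, on which we make no assumption. As in~\cite{HK}, we call $u_i$ \emph{monotone} if $T\subseteq S$ implies $u_i(S)\le u_i(T)$.

An \emph{orientation} $\pi=(\pi_1,\dots,\pi_n)$ is a partition of the edges with $\pi_i\subseteq E_i$ for all $i$. A \emph{fractional orientation} is a nonnegative vector $x=(x_{e,i})_{i\in e}$ with $\sum_{i\in e}x_{e,i}=1$ for each edge $e$. The fractional orientations form a product of simplices, and we identify its vertices with the orientations.

\begin{definition}[Rota]
\emph{Quotas} for $k$ days are nonnegative integers $(b_{e,i})_{i\in e}$ with $\sum_{i\in e}b_{e,i}=k$ for each edge $e$. A \emph{rota} with these quotas is a sequence $\pi^1,\dots,\pi^k$ of orientations in which $e\in\pi^d_i$ for exactly $b_{e,i}$ days $d$.
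\end{definition}

Equal sharing is the case $b_{e,i}=k/|e|$, where $k$ is a common multiple of the edge sizes.

\begin{definition}[$c$-balanced]
A collection $\Pi$ of orientations is \emph{$c$-balanced} if for each agent $i$ and each $\pi\in\Pi$ there is a set $S\subseteq E_i$ with $|S\sd\pi_i|\le c$ and
\[
u_i(S)\ge u_i(\pi'_i)\qquad\text{for all }\pi'\in\Pi .
\]
A lottery is $c$-balanced if its support is.
\end{definition}

If $u_i$ is monotone, we may replace $S$ by $S\cap\pi_i$, so the agent only drops chores. We will express balance in terms of the intervals
\[
I_i^c(S)=\Bigl[\,u_i(S),\ \max\{u_i(S'): S'\subseteq E_i,\ |S\sd S'|\le c\}\Bigr].
\]

\begin{proposition}\label{prop:intervals}
The following statements hold.
\begin{enumerate}
\item If $|S\sd T|\le c$, then $I_i^c(S)\cap I_i^c(T)\ne\emptyset$.
\item If for each agent $i$ the intervals $I_i^c(\pi_i)$, $\pi\in\Pi$, have a common point, then $\Pi$ is $c$-balanced.
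\end{enumerate}
\end{proposition}
\begin{proof}
(1): Both intervals contain $\max\{u_i(S),u_i(T)\}$.

(2): The right end of each interval is at least the left end of every other.
\end{proof}

\subsection{Related Facts from Topology}

Homology is taken with coefficients in a prime field $\F_p$, and $\widetilde H$ denotes reduced homology. A \emph{polyhedron} is a finite union of compact convex polytopes. We use three standard facts.
\begin{itemize}
\item[(T1)] A nonempty polyhedron in $\R^a$ has $\widetilde H_j=0$ for all $j\ge a$.
\item[(T2)] A continuous surjection between polyhedra whose fibres are convex induces isomorphisms in homology. This is a case of the Vietoris--Begle theorem~\cite{Begle}.
\item[(T3)] Let $X$ be a nonempty finite CW complex with $\widetilde H_j(X;\F_p)=0$ for all $j\le q$. If $\Z_p$ acts continuously on $X$, and continuously and freely on the sphere $S^q$, then there is no continuous equivariant map $X\to S^q$. This is a case of Volovikov's lemma~\cite{Volovikov}.
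\end{itemize}

\section{Balanced Lotteries}\label{sec:lottery}

We start with the easier problem, in which the number of orientations and their probabilities are unrestricted.

Let $P$ be the polytope of fractional orientations. To each orientation $\pi$ associate the box $B(\pi)=\prod_i I_i^2(\pi_i)\subseteq\R^n$. For a nonempty face $Q$ of $P$, define
\[
Y_Q=\bigl\{(x,\tau)\in Q\times\R^n:\ x\in\conv\{\pi:\pi\text{ is a vertex of }Q,\ \tau\in B(\pi)\}\bigr\}.
\]
This is a polyhedron, since it is the union of the sets $\conv(A)\times\bigcap_{\pi\in A}B(\pi)$ over the nonempty sets $A$ of vertices of $Q$. If $Q'\subseteq Q$, then $Y_{Q'}\subseteq Y_Q$.

\begin{lemma}\label{lem:fill}
If $Q$ has dimension $s\ge1$, then $\widetilde H_{s-1}(Y_Q)=0$.
\end{lemma}
\begin{proof}
Let $U$ be the union of the boxes $B(\pi)$ over the vertices of $Q$. The projection $Y_Q\to U$ is onto and has convex fibres. By (T2), it suffices to consider $U$.

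Call agent $i$ \emph{active} if at least three of the coordinates $x_{e,i}$ are non-constant on $Q$, and let $a$ be the number of active agents. The face $Q$ is a product of simplices, and a factor of dimension $j\ge1$ has $j+1\le 2j$ non-constant coordinates. Hence $3a\le2s$, and so $a\le s-1$.

If $i$ is not active, her bundles at any two vertices of $Q$ differ in at most two chores. By Proposition~\ref{prop:intervals}(1), her intervals at these vertices meet pairwise, so they have a common point $\tau_i^*$. Moving $\tau_i$ linearly to $\tau_i^*$ for every such $i$ maps each box into itself. This is a deformation retraction of $U$ onto a nonempty polyhedron in a copy of $\R^a$. Now apply (T1).
\end{proof}

\begin{theorem}\label{thm:lottery}
For arbitrary utility functions, every fractional orientation is the mean of a $2$-balanced lottery over orientations.
\end{theorem}
\begin{proof}
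We work over $\F_2$. By induction on dimension, we choose for each nonempty face $Q$ a singular chain $\varphi(Q)$ of dimension $\dim Q$ in $Y_Q$. For a vertex, take any point of $Y_Q$. Otherwise, the sum of $\varphi(Q')$ over the facets $Q'$ of $Q$ is a reduced cycle in $Y_Q$, because an edge has two vertices and a face of codimension two lies in two facets. By Lemma~\ref{lem:fill}, this cycle is the boundary of a chain $\varphi(Q)$ in $Y_Q$.

Let $\psi(Q)$ be the image of $\varphi(Q)$ under $(x,\tau)\mapsto x$. We claim that $\psi(Q)$ is nonzero in $H_s(Q,\partial Q)$, where $s=\dim Q$. This is clear for $s=0$. For $s\ge1$ and a facet $Q'$, the composition
\[
H_s(Q,\partial Q)\to H_{s-1}(\partial Q)\to H_{s-1}(\partial Q,\partial Q\setminus\operatorname{relint}Q')\cong H_{s-1}(Q',\partial Q')
\]
sends the class of $\psi(Q)$ to that of $\psi(Q')$, and the claim follows by induction.

If $\psi(P)$ avoided a point $x$ of the relative interior of $P$, its class would vanish, because $P\setminus\{x\}$ deformation retracts onto $\partial P$. So the projection of $Y_P$ contains the relative interior of $P$, and by compactness it is all of $P$. Thus for each $x\in P$ there is a $\tau$ such that $x$ is a convex combination of orientations $\pi$ with $\tau\in B(\pi)$. These orientations are $2$-balanced by Proposition~\ref{prop:intervals}(2).
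\end{proof}

\section{Balanced Rotas}\label{sec:rota}

A rota is a table with a row for each chore and a column for each day. The quotas fix the contents of each row, and we may permute each row as we like.

Our proof looks for a whole family of tables, called a tour, that changes with time and returns after one unit of time with its columns shifted by one day. Following the first column for $k$ units of time then shows every day of the table. Tours can be translated in time, which provides a symmetry of every prime order, whatever $k$ is. The rest is a count. Each swap of two entries in a tour provides one degree of freedom and causes four changes in the first column. Each passage of an agent between a bad bundle and a good one costs one equation and needs at least five changes. For long tours, the degrees of freedom outnumber the equations.

We work from the inside out. We first study single swaps, then the space of tours, then the equations, and finally return to chores.

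\subsection{Tables and Swaps}

Let $m\ge1$ and $k\ge2$, and let $T_1,\dots,T_m$ be disjoint sets of $k$ \emph{tokens} each. A \emph{transversal} contains exactly one token from each $T_e$. A \emph{table} $\sigma$ places the tokens of each $T_e$ bijectively in the cells $(e,1),\dots,(e,k)$. Its \emph{columns} $C^1(\sigma),\dots,C^k(\sigma)$ are transversals that partition the tokens. There are $(k!)^m$ tables.

Order the cells lexicographically. A \emph{swap} exchanges the tokens in two cells of the same row, and its \emph{label} is the later of the two cells. A \emph{walk} is a sequence of tables, each obtained from the previous one by a swap. Its \emph{length} is the number of swaps. It is \emph{increasing} if its labels strictly increase. Let $\dist(\sigma,\sigma')$ be the length of a shortest walk from $\sigma$ to $\sigma'$, and put $R=m(k-1)$.

\begin{lemma}\label{lem:walks}
The following statements hold for all tables $\sigma,\sigma'$.
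\begin{enumerate}
\item $\dist(\sigma,\sigma')\le R$.
\item There is exactly one increasing walk from $\sigma$ to $\sigma'$.
\item This walk is a shortest walk, and its label sequence is lexicographically smaller than that of every other shortest walk from $\sigma$ to $\sigma'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\rho$ be the permutation of the cells that sends the cell of each token in $\sigma$ to its cell in $\sigma'$. Each cycle of $\rho$ lies within a row. Applying a swap to $\sigma$ multiplies $\rho$ by a transposition. If the two cells lie in one cycle, this splits the cycle into two cycles that separate them. Otherwise it merges two cycles. Call a cell \emph{late} if it is not the earliest cell of its cycle. Then $\dist(\sigma,\sigma')$ is the number of late cells, which proves (1). The swaps that begin a shortest walk are exactly the swaps within a cycle.

Suppose $\sigma\ne\sigma'$, and let $s$ be the earliest late cell. The label of a swap within a cycle is late, so it is at least $s$. Only one cell of the cycle of $s$ precedes $s$, so exactly one such swap has label $s$. After this swap, $s$ is no longer late and all other late cells remain late. Repeating this step gives a shortest walk that is increasing. Any other shortest walk has a larger label at the first step where it departs from this one.

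It remains to prove uniqueness. An increasing walk from $\sigma$ is specified by choosing, for each cell $(e,d)$, either no swap or one of the $d-1$ swaps with that label. So there are $(k!)^m$ increasing walks from $\sigma$. We have found one that ends at each of the $(k!)^m$ tables, so there are no others.
\end{proof}

\subsection{The Space of Tours}

Let $g$ shift the columns of a table cyclically, so that $C^d(g\sigma)=C^{d+1}(\sigma)$ with indices modulo $k$. It preserves $\dist$, and $g^k$ is the identity.

\begin{definition}[Tour]
A \emph{tour} is a right-continuous step function $\omega$ from $\R$ to the set of tables, with finitely many jumps in each bounded interval, such that $\omega(t+1)=g\,\omega(t)$ for all $t$. Its \emph{weight} is
\[
\sum_{0<t\le1}\dist\bigl(\omega(t^-),\omega(t)\bigr).
\]
\end{definition}

Let $X_N$ be the set of tours of weight at most $N$. The distance between two tours is the measure of the set of times in $[0,1)$ at which they differ. The translation $\omega^s(t)=\omega(t+s)$ preserves weights and distances, and $\omega^k=\omega$.

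\begin{lemma}\label{lem:tours}
For each integer $N\ge R$, the space $X_N$ is a nonempty finite CW complex, and $\widetilde H_j(X_N;\F_p)=0$ for every prime $p$ and all $j\le N-R-1$.
\end{lemma}
\begin{proof}
\emph{The cell structure.} Let $K$ be the simplicial set whose $j$-simplices are all tuples $(\sigma_0,\dots,\sigma_j)$ of tables. Faces delete a term and degeneracies repeat a term. Define the weight of a tuple as
\[
\dist(\sigma_0,\sigma_1)+\dots+\dist(\sigma_{j-1},\sigma_j)+\dist(\sigma_j,g\sigma_0).
\]
Repeating a term does not change the weight. Deleting a term does not increase it, by the triangle inequality and because $g$ preserves $\dist$. So the tuples of weight at most $N$ form a simplicial subset $K_N$. It contains all $0$-simplices by Lemma~\ref{lem:walks}(1). Its nondegenerate simplices are the tuples whose consecutive terms differ, and there are finitely many of them.

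The point of $(\sigma_0,\dots,\sigma_j)$ with barycentric coordinates $(t_0,\dots,t_j)$ defines the tour that, on $[0,1)$, spends time $t_0$ at $\sigma_0$, then time $t_1$ at $\sigma_1$, and so on. This gives a continuous map from the realization $|K_N|$ to $X_N$. Each tour in $X_N$ comes from exactly one interior point of exactly one nondegenerate simplex. The map is therefore a bijection, and it is a homeomorphism because $|K_N|$ is compact.

Let $\mathcal C$ and $\mathcal C_N$ be the normalized chain complexes of $K$ and $K_N$. Their bases are the nondegenerate tuples. The boundary of a tuple is the alternating sum of its deletions, with degenerate tuples read as zero. The complex $\mathcal C$ has no reduced homology, since prepending a fixed table is a contracting homotopy. By the long exact sequence, it suffices to prove
\begin{equation}\label{eq:relative}
H_j(\mathcal C/\mathcal C_N)=0\qquad\text{for all }j\le N-R.
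\end{equation}

\emph{Grouping the tuples.} The \emph{trace} of a nondegenerate tuple is the walk obtained by joining its consecutive terms by increasing walks. Fix a walk $w=(w_0,\dots,w_L)$. Call a position $a\in\{1,\dots,L-1\}$ an \emph{ascent} if the swap entering $w_a$ has a smaller label than the swap leaving it.

By Lemma~\ref{lem:walks}, the tuples with trace $w$ are exactly those obtained from $w$ by omitting the terms at some set of ascents. Different sets give different tuples, because the distances between consecutive terms determine their positions in $w$. All these tuples have weight $L+\dist(w_L,gw_0)$. Hence the basis of $\mathcal C/\mathcal C_N$ is a union of whole groups, and each of these groups has $L>N-R$.

Order the walks by length, then lexicographically by label sequence, breaking ties arbitrarily. Each walk has finitely many predecessors. Consider a nondegenerate tuple obtained by deleting one term from a tuple with trace $w$.
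\begin{itemize}
\item If the first or last term is deleted, the trace becomes shorter.
\item If the term is at an ascent, the trace is still $w$.
\item Otherwise, a segment of $w$ that is not increasing is replaced by the increasing walk with the same ends. By Lemma~\ref{lem:walks}(3), the new trace is shorter, or has the same length and a smaller label sequence.
\end{itemize}
So adding the groups in this order gives a filtration of $\mathcal C/\mathcal C_N$ by subcomplexes. The quotient belonging to $w$ has the tuples with trace $w$ as its basis, and its boundary map deletes only terms at ascents.

Suppose that $w$ has an ascent $a$. The tuples that omit position $a$ span a subcomplex of this quotient. The part of the boundary map that deletes position $a$ matches the remaining tuples bijectively with them, with coefficients $\pm1$. So the quotient is the mapping cone of an isomorphism and has no homology. If $w$ has no ascent, the quotient has a single generator, of degree $L>N-R$.

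No quotient of the filtration has homology in degrees up to $N-R$. Since every cycle lies in a finite stage of the filtration, \eqref{eq:relative} follows.
\end{proof}

\subsection{Balancing the Columns}

Let $W_1,\dots,W_n$ be pairwise disjoint sets of tokens. For each $i$ and each transversal $C$, let $J_i(C)=[\lo_i(C),\hi_i(C)]$ be a nonempty compact interval. We assume that for all transversals $C,C'$,
\begin{equation}\label{eq:close}
|(C\sd C')\cap W_i|\le4\quad\Longrightarrow\quad J_i(C)\cap J_i(C')\ne\emptyset .
\end{equation}
Call a table $\sigma$ \emph{level} if for each $i$ the intervals $J_i(C^1(\sigma)),\dots,J_i(C^k(\sigma))$ have a common point. We write $\ex(y)=\exp(2\pi\sqrt{-1}\,y)$.

\begin{lemma}\label{lem:test}
Let $N$ and $D$ be positive integers with $4N\le10D$. There is a continuous map $Z=(Z_1,\dots,Z_D)\colon X_N\to\mathbb C^D$ with the following properties.
\begin{enumerate}
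\item $Z_h(\omega^s)=\ex(-hs/k)\,Z_h(\omega)$ for all $h\in[D]$ and $s\in\R$.
\item If $Z(\omega)=0$, then $\omega(0)$ is level.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Construction.} For a tour $\omega$, let $C(t)=C^1(\omega(t))$. This function has period $k$, and
\begin{equation}\label{eq:days}
C(t+d-1)=C^d(\omega(t))\qquad\text{for all }d\in[k].
\end{equation}
Fix $i$. For a threshold $\tau\in\R$, put
\[
\alpha_i(t)=\max\{0,\ \lo_i(C(t))-\tau\},\qquad
\beta_i(t)=\max\{0,\ \tau-\hi_i(C(t))\}.
\]
At no time are both positive. Let $A(\tau)$ and $B(\tau)$ be their integrals over $[0,k)$. Both are continuous, $A$ is non-increasing and $B$ is non-decreasing. The difference $A-B$ is positive when $\tau$ is below all values of $\lo_i$, and negative when $\tau$ is above all values of $\hi_i$. We choose $\tau=\tau_i$ to be a root of $A-B$, and put $\mu_i=A(\tau_i)=B(\tau_i)$.

The functions $\alpha_i$ and $\beta_i$ do not depend on the choice of root. Indeed, if $\tau<\tau'$ are both roots, then
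\[
A(\tau)\ge A(\tau')=B(\tau')\ge B(\tau)=A(\tau).
\]
Since $A$ is strictly decreasing wherever it is positive, all four numbers are zero. Both functions then vanish for either root.

If $\mu_i>0$, define
\[
\Phi_i(t)=\gamma_i+\frac1{\mu_i}\int_0^t\beta_i(y)\,dy .
\]
The function $\Phi_i(t)-t/k$ has period $k$, and we choose the constant $\gamma_i$ so that its mean is zero. Finally, let
\[
Z_h(\omega)=\sum_{i:\,\mu_i>0}\ \int_0^k\alpha_i(t)\,\ex\bigl(h\,\Phi_i(t)\bigr)\,dt .
\]

\emph{Continuity.} Consider a sequence of tours converging to $\omega$. Their thresholds are bounded, and every limit point of them is a root for $\omega$. Since the choice of root is immaterial, $\alpha_i$ and $\beta_i$ converge in $L^1[0,k]$ to the corresponding functions for $\omega$. If $\mu_i>0$ at $\omega$, then $\Phi_i$ converges uniformly on $[0,k]$, so the $i$th term of $Z_h$ converges. If $\mu_i=0$ at $\omega$, the $i$th term tends to zero, because its modulus is always at most $\mu_i$.

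(1): Passing from $\omega$ to $\omega^s$ leaves $A$ and $B$ unchanged. It replaces $\alpha_i(t)$ by $\alpha_i(t+s)$ and $\beta_i(t)$ by $\beta_i(t+s)$. By the choice of $\gamma_i$, it replaces $\Phi_i(t)$ by $\Phi_i(t+s)-s/k$. The integrand in $Z_h$ has period $k$, so (1) follows.

(2): Let
\[
V_i=\sum_{0<t\le k}\bigl|(C(t^-)\sd C(t))\cap W_i\bigr|.
\]
A swap affects two columns, and in each it removes one token and inserts one. Since the sets $W_i$ are disjoint, \eqref{eq:days} gives
\begin{equation}\label{eq:variation}
V_1+\dots+V_n\le4N .
\end{equation}

Suppose that $\mu_i>0$. The times in the circle $\R/k\Z$ at which $\beta_i=0$ form finitely many maximal arcs, and $\ex(\Phi_i(t))$ is constant on each arc. Let $D_i\ge1$ be the number of these arcs that contain a time with $\alpha_i>0$. Choose one such time in each of these $D_i$ arcs. After each chosen time, and before the next one around the circle, choose a time with $\beta_i>0$.

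At a time with $\alpha_i>0$, the interval $J_i(C(t))$ lies strictly above $\tau_i$. At a time with $\beta_i>0$, it lies strictly below $\tau_i$. By \eqref{eq:close}, the transversals at consecutive chosen times differ in at least five tokens of $W_i$. There are $2D_i$ such passages around the circle, so $V_i\ge10D_i$. With \eqref{eq:variation}, this gives $\sum_{i:\,\mu_i>0}D_i\le D$.

Hence, if some $\mu_i$ is positive, collecting equal values of $\ex(\Phi_i(t))$ gives
\[
Z_h(\omega)=\sum_{a=1}^{D'}c_a\zeta_a^{\,h}\qquad(h\in[D]),
\]
where $1\le D'\le D$, the $c_a$ are positive, and the $\zeta_a$ are distinct complex numbers of modulus one. The Vandermonde matrix $(\zeta_a^h)_{1\le a,h\le D'}$ is invertible, so $Z(\omega)\ne0$.

Thus $Z(\omega)=0$ implies that all $\mu_i$ are zero. The nonnegative right-continuous step functions $\alpha_i$ and $\beta_i$ then vanish everywhere, which means that $\tau_i\in J_i(C(t))$ for all $t$. By \eqref{eq:days}, the table $\omega(0)$ is level.
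\end{proof}

\begin{lemma}\label{lem:level}
If the sets $W_i$ are pairwise disjoint and \eqref{eq:close} holds, then a level table exists.
\end{lemma}
\begin{proof}
Take $N=5R$ and $D=2R$, and let $p>D$ be a prime. Let a generator of $\Z_p$ act on $X_N$ by $\omega\mapsto\omega^{k/p}$. Let it act on $\mathbb C^D$ by multiplying the $h$th coordinate by $\ex(-h/p)$. Since $p$ divides none of $1,\dots,D$, the action on the unit sphere $S^{2D-1}$ is free.

If no table is level, Lemma~\ref{lem:test} shows that $Z/\|Z\|$ is a continuous equivariant map $X_N\to S^{2D-1}$. But by Lemma~\ref{lem:tours}, the reduced homology of $X_N$ vanishes in all degrees up to $N-R-1=2D-1$. This contradicts (T3).
\end{proof}

\subsection{From Tables to Rotas}

\begin{theorem}\label{thm:rota}
Let $G$ be a hypergraph of chores with arbitrary utility functions. For every $k\ge1$ and all quotas for $k$ days, there is a $4$-balanced rota $\pi^1,\dots,\pi^k$ with these quotas.

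In particular, if $u_i$ is monotone, then for each day $d$ there is a set $F\subseteq\pi^d_i$ of at most four chores such that $u_i(\pi_i^d\setminus F)\ge u_i(\pi_i^{d'})$ for all days $d'$.
\end{theorem}
\begin{proof}
We may assume that $k\ge2$ and that $G$ has an edge. For each edge $e$, create a set $T_e$ of $k$ tokens, of which $b_{e,i}$ belong to agent $i$. Let $W_i$ be the set of all tokens that belong to $i$. A transversal $C$ defines an orientation $\pi(C)$, which gives each edge to the owner of its token in $C$. The columns of any table define a rota with the given quotas.

Put $J_i(C)=I_i^4(\pi(C)_i)$. Each chore in $\pi(C)_i\sd\pi(C')_i$ has a token in $(C\sd C')\cap W_i$. So \eqref{eq:close} follows from Proposition~\ref{prop:intervals}(1). By Lemma~\ref{lem:level} there is a level table, and its rota is $4$-balanced by Proposition~\ref{prop:intervals}(2).
\end{proof}

Applying the theorem to the functions $-u_i$ gives the usual form for goods. If the $u_i$ are non-decreasing, there is a rota in which each agent likes each of her bundles at least as much as any other with at most four goods removed.

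\section{Shares and Categories}\label{sec:consequences}

Suppose that every edge has $r$ endpoints. If someone else divides $E_i$ into $r$ possibly empty bundles and agent $i$ chooses first, she is sure of the utility
\[
s_i=\min_{(P_1,\dots,P_r)}\ \max_{d\in[r]}\ u_i(P_d),
\]
where the minimum is over the partitions of $E_i$. We call this her \emph{divide-and-choose share}. It is at least $u_i(E_i)/r$ whenever $u_i(S\cup T)\le u_i(S)+u_i(T)$ for all disjoint $S,T$.

\begin{corollary}\label{cor:share}
Suppose that every edge has $r$ endpoints and that the utility functions are monotone. There is a lottery over at most $r$ orientations that gives each chore to each endpoint with probability $1/r$, and in every outcome of which each agent $i$ has utility at least $s_i$ after dropping at most four chores.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:rota} with $k=r$ and all quotas equal to one, and pick a day uniformly at random. The bundles $\pi_i^1,\dots,\pi_i^r$ partition $E_i$, so one of them has utility at least $s_i$. Each of the others is at least as good as that one after at most four chores are dropped.
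\end{proof}

The short period of the rota is essential here, since a balanced lottery with the right probabilities need not be fair. Let two agents share chores that form a $4q\times4q$ grid, with $q>4$. For both, the cost $-u_i(S)$ is the smaller of the number of full rows and the number of full columns in $S$. In any partition into two bundles, one bundle has cost zero, so $s_i=0$.

Cut the grid into sixteen $q\times q$ blocks indexed by $\Z_4\times\Z_4$. Choose $a\in\Z_4$ uniformly at random. Give agent~1 block row $a$, block column $a$ and the block $(a+1,a+1)$, and give agent~2 the rest. Each chore goes to each agent with probability $1/2$. The costs are always $q$ and $0$, so the lottery is $0$-balanced. Yet agent~1 must drop at least $q$ chores to reach her share.

If we read the columns of a table as agents instead of days, we obtain a bound on envy between agents.

\begin{corollary}\label{cor:categories}
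Let $k$ agents have a common arbitrary utility function $u$ on a finite set of items that is partitioned into categories. There is an allocation with the following properties.
\begin{enumerate}
\item Each agent receives $\lfloor|K|/k\rfloor$ or $\lceil|K|/k\rceil$ items of each category $K$.
\item For any two bundles $A,B$, one can remove at most two items from each to obtain sets $A',B'$ with $u(A')\ge u(B')$.
\end{enumerate}
For monotone chores, and for monotone goods, the allocation is envy-free up to two items.
\end{corollary}
\begin{proof}
We may assume that $k\ge2$ and that there is an item. Add fewer than $k$ dummy items to each category to make its size a multiple of $k$, and let $u$ ignore the dummies. Split each category into sets $T_e$ of size $k$, with all its dummies in one set. The columns of every table then satisfy (1) once the dummies are discarded.

Let $W_1$ be the set of all tokens. Let $J_1(C)$ be the smallest interval that contains $u(C\setminus F)$ for all $F\subseteq C$ with $|F|\le2$. All transversals have the same size. So if $|C\sd C'|\le4$, then $|C\setminus C'|=|C'\setminus C|\le2$, and $u(C\cap C')$ lies in both intervals. Lemma~\ref{lem:level} gives a level table, and its columns satisfy (2). For monotone chores the removal from $B$ is unnecessary, and for monotone goods the removal from $A$ is.
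\end{proof}

\section{On the Additive Case}\label{sec:additive}

For comparison, we recall the standard argument for additive chores (compare~\cite{ST,BCKM}).

\begin{proposition}\label{prop:additive}
If the utility functions are additive and monotone, then a $1$-balanced rota exists for all quotas.
\end{proposition}
\begin{proof}
Sort the tokens of each agent from worst to best, and cut the list into blocks of $k$, the last of which may be smaller. Regard each token as an edge between its chore and its block. This bipartite multigraph has maximum degree $k$, so it has a proper edge-colouring with $k$ colours by K\H{o}nig's theorem~\cite{Konig}. Take the colours as days. On each day an agent has exactly one token from each full block, and at most one from the last block. Her token from block $j+1$ on one day is no worse than her token from block $j$ on any other day. So it suffices to drop her token from the first block, if she has one.
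\end{proof}

Additive instances also show three limits on Theorem~\ref{thm:rota}.

First, the constant cannot be zero, as a single chore with two endpoints shows.

Second, there is no version in which dropping \emph{any} one chore suffices, as in EFX$_0$. In $K_4$, give utility $-10$ to the edges of a perfect matching and $-1$ to the others, and share each edge equally over two days. On the first day, the two agents who receive the matching edges are joined by a light edge. Whoever receives that edge still has utility at most $-10$ after dropping it, while her second day has utility at least $-1$.

Third, it is not enough to pass fixed bundles around. Manurangsi and Meka~\cite{MM} show that for every $k\ge2$ there are $n$ sets $H_1,\dots,H_n$ such that every partition of the ground set into $k$ parts has a part $P$ and an index $i$ with $\bigl||P\cap H_i|-|H_i|/k\bigr|=\Omega(\sqrt n)$. The implied constant does not depend on $k$. Take $k=n$, let all $n$ agents be endpoints of every chore, and put $u_i(S)=-|S\cap H_i|$. A rota in which the same $n$ bundles visit all agents is then $c$-balanced only for $c=\Omega(\sqrt n)$.

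\section{Conclusion}\label{sec:conclusion}

We showed that every hypergraph of chores with arbitrary utility functions has a $4$-balanced rota for all quotas, and a $2$-balanced lottery for all probabilities. Two questions remain open. The first is whether the constant $4$ can be lowered to $1$ for monotone utility functions, as in Proposition~\ref{prop:additive}. The second is whether a rota that is balanced up to a constant number of chores can be found with polynomially many utility queries.

\end{document}
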